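# A Nonlinear Ergodic Theorem for Quasi-monotone Variational Inequalities, with an Application to Tseng's Algorithm with Extrapolation from the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a bounded sequence in a Hilbert space that satisfies the Fejér-type inequality of the classical projection methods. We prove that its asymptotic center solves the variational inequality whenever the operator is quasi-monotone and demicontinuous on the feasible set. Upper demicontinuous set-valued operators are allowed, and neither weak continuity nor a Minty solution is required. For pseudo-monotone operators, averages of the iterates with weights given by a linear program converge weakly to this solution. In this ergodic sense, Tseng's algorithm with extrapolation from the past, with its usual stepsizes, solves every solvable Lipschitz pseudo-monotone problem. This holds even when neither its iterates nor their arithmetic means have a solution as a weak cluster point. The theorem also applies to the projected-gradient algorithm with diminishing stepsizes. If the feasible set is bounded and the operator is quasi-monotone on a uniform neighborhood of it, a weighted center of $N$ normalized steps is an approximate solution with dimension-free accuracy $O(N^{-1/6})$.

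2020 *Mathematics Subject Classification.* 47J20, 47H25, 47H05, 65K15.

*Key words and phrases.* variational inequalities, quasi-monotonicity, pseudo-monotonicity, asymptotic center, ergodic convergence, extrapolation from the past.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathscr H$, and let $F$ be a possibly set-valued operator. The *variational inequality* $\mathrm{VI}(F,C)$ is the problem

$$\text{find } x^*\in C \text{ and } u^*\in F(x^*) \text{ such that } \langle u^*,y-x^*\rangle\ge 0,\quad\forall\, y\in C. \tag{1.1}$$

We write $\Omega$ for the set of such points $x^*$.

The most elementary scheme for (1.1) is the projected-gradient algorithm

$$y_{n+1}=P_C(y_n-\lambda_nu_n),\qquad u_n\in F(y_n). \tag{1.2}$$

Its iterates may circle around a solution forever, so theorems on their convergence need an extra hypothesis such as paramonotonicity [4, 16]. For monotone operators, however, circling is harmless. Bruck [7] proved that, for suitable diminishing stepsizes, the averages $\sum_{k\le n}\lambda_ky_k/\sum_{k\le n}\lambda_k$ converge weakly to a solution when one exists; see also Baillon [3] and Passty [15]. The proof adds up monotonicity inequalities. Pseudo-monotonicity and quasi-monotonicity only give information about signs, which cannot be added, and Bruck's conclusion fails for these classes already in the plane (Example 4.2).

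Work on generalized monotone problems has therefore concentrated on corrected schemes. These include Tseng's forward-backward-forward (FBF) algorithm [19] and its variant with extrapolation from the past (FBF-EP) [5, 13],

$$y_n=P_C(x_n-\lambda_nF(y_{n-1})),\qquad x_{n+1}=y_n+\lambda_n(F(y_{n-1})-F(y_n)). \tag{1.3}$$

Weak convergence for Lipschitz pseudo-monotone operators was proved by Boţ, Csetnek and Vuong [6] for FBF and by Tongnoi [18] for FBF-EP. Both results assume that $F$ is sequentially weak-to-weak continuous. This is restrictive: it fails even for the monotone map $x\mapsto\max\{x,0\}$ on $L^2([0,1])$. For quasi-monotone operators, Liu and Yang [12] assume a form of weak continuity together with the existence of a Minty solution. Minty solutions also underlie the finite-dimensional results in [1, 20], although quasi-monotone problems can be solvable without having one; see [2] for the existence theory.

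In [18], the convergence of (1.3) is derived from a perturbed Fejér inequality at a solution. A version of that inequality holds at *every* feasible point. We show that this additional information locates a solution even when the iterates do not converge. Our results are as follows.

1. If $F$ is quasi-monotone and upper demicontinuous on $C$, the asymptotic center of every bounded sequence satisfying such an inequality is a solution. If $F$ is pseudo-monotone, this solution is the weak limit of averages computed from the past iterates and operator values (Theorem 3.1).
2. The theorem applies to the unchanged algorithm (1.3) for Lipschitz operators, without weak continuity. It suffices that a Minty solution exists, or that $C$ is bounded and the stepsizes vanish (Theorem 3.3).
3. It applies to (1.2) with diminishing stepsizes and bounded iterates, without Lipschitz continuity or paramonotonicity. On bounded sets it also applies to the stochastic version (Theorem 3.5).
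4. A finite version gives a dimension-free rate when $C$ is bounded and $F$ is quasi-monotone on a uniform neighborhood of $C$. It needs no continuity (Theorem 3.7).

The closest earlier results we know are Bruck's theorem and Edelstein's theorem [8] that the asymptotic center of a bounded orbit of a nonexpansive map is a fixed point. Our setting has no nonexpansive map and no inequalities to add. Their role is taken by Lemma 3.2, which applies quasi-monotonicity twice at points selected by a finite-dimensional fixed-point argument.

Our averages require the past iterates to be stored, and we do not claim that our rate is optimal. This leaves the following question.

**Open Question.** Can convergent averages of (1.2) or (1.3) be updated with a bounded number of stored vectors for all Lipschitz pseudo-monotone operators? What is the best exponent in Theorem 3.7?

## 2. Preliminaries

We write $\rightharpoonup$ and $\to$ for weak and strong convergence, $P_C$ for the projection onto $C$, and $t_+=\max\{t,0\}$. Set-valued operators are assumed to have nonempty values.

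**Definition 2.1.** Let $X\subseteq\mathscr H$. An operator $F\colon X\rightrightarrows\mathscr H$ is called

(a) *pseudo-monotone* on $X$ if $\langle u,y-x\rangle\ge0$ implies $\langle v,y-x\rangle\ge0$,

(b) *quasi-monotone* on $X$ if $\langle u,y-x\rangle>0$ implies $\langle v,y-x\rangle\ge0$,

for all $x,y\in X$, $u\in F(x)$ and $v\in F(y)$.

Monotone operators satisfy (a), and (a) implies (b). A point $x^*\in C$ is a *Minty solution* if $\langle v,y-x^*\rangle\ge0$ for all $y\in C$ and $v\in F(y)$. If $F$ is pseudo-monotone on $C$, every point of $\Omega$ is a Minty solution.

**Definition 2.2.** The operator $F$ is *upper demicontinuous* on $C$ if its values are bounded, closed and convex, and $x\mapsto\sup_{u\in F(x)}\langle u,e\rangle$ is norm upper semicontinuous on $C$ for each $e\in\mathscr H$.

For single-valued $F$, this is *demicontinuity*: $x_n\to x$ implies $F(x_n)\rightharpoonup F(x)$. Every continuous operator has this property.

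We use two classical theorems. The first is the Hartman–Stampacchia theorem on a simplex, and the second is a case of Sion's minimax theorem.

**Theorem 2.3** [10]. *Let $I$ be finite, let $\Delta$ be the simplex of probability vectors indexed by $I$, and let $\varphi_k\colon\Delta\to\mathbb R$, $k\in I$, be continuous. Then there is $\theta\in\Delta$ such that $\varphi_k(\theta)=\max_{j\in I}\varphi_j(\theta)$ whenever $\theta_k>0$.*

**Theorem 2.4** [17]. *If $Y\subset\mathscr H$ is nonempty, convex and weakly compact, and $c\in\mathscr H$, then*

$$\max_{u\in Y}\inf_{z\in C}\langle u,z-c\rangle=\inf_{z\in C}\max_{u\in Y}\langle u,z-c\rangle.$$

Continuity enters the main theorem only through the next lemma.

**Lemma 2.5.** *Let $F$ be upper demicontinuous on $C$ and let $c\in C\setminus\Omega$. Then there are $z\in C$ and $\delta,M>0$ such that*

$$\|u\|\le M\quad\text{and}\quad\langle u,z'-v\rangle\le-\delta$$

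*whenever $v\in C$, $\|v-c\|\le\delta$, $\|z'-z\|\le\delta$ and $u\in F(v)$.*

*Proof.* If $v_j\to c$ in $C$ and $u_j\in F(v_j)$, then $\limsup_j\langle u_j,e\rangle<\infty$ for every $e$. By the uniform boundedness principle, $(u_j)$ is bounded. Hence $F$ is bounded by some $M$ near $c$.

Since $c\notin\Omega$, Theorem 2.4 gives $z\in C$ and $\gamma>0$ with $\max_{u\in F(c)}\langle u,z-c\rangle<-\gamma$. By upper semicontinuity, the same bound holds for $u\in F(v)$ when $v$ is near $c$. For small $\delta$ we obtain $\langle u,z'-v\rangle\le-\gamma+2M\delta\le-\delta$. □

For a bounded sequence $(y_n)$, put

$$r(y)=\limsup_{n\to\infty}\|y_n-y\|^2,\qquad r_n(y)=\sup_{k\ge n}\|y_k-y\|^2 .$$

The minimizer $c$ of $r$ is the *asymptotic center* of the sequence. The minimizer $c_n$ of $r_n$ is the center of the smallest ball containing $\{y_k:k\ge n\}$. The *weighted center* of finitely many points $y_k$ with real weights $\gamma_k$ is the minimizer of $\max_k(\|y_k-\cdot\|^2+\gamma_k)$. The following facts are classical; see [8].

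**Lemma 2.6.** *Each of these functions $f$ has a unique minimizer $c_f$, and*

$$f(y)\ge f(c_f)+\|y-c_f\|^2,\quad\forall\,y\in\mathscr H. \tag{2.1}$$

*A weighted center lies in the convex hull of its points. Moreover, $c\in\overline{\operatorname{conv}}\{y_k:k\ge n\}$ for every $n$, and $c_n\to c$.*

*Proof.* The function $f-\|\cdot\|^2$ is convex and Lipschitz, which gives the first assertion. Projecting $y$ onto a closed convex set does not increase its distance to any point of that set. This gives the assertions on convex hulls. Finally,

$$r(c)+\|c_n-c\|^2\le r(c_n)\le r_n(c_n)\le r_n(c)\to r(c).\qquad\square$$

The last definition isolates the property of the algorithms that we need.

**Definition 2.7.** Let $y_n\in C$, $u_n\in F(y_n)$ and $\lambda_n>0$ for $n\ge0$, and put

$$\ell_n(y)=\langle u_n,y-y_n\rangle .$$

We call $(y_n)$ a *Fejér-type sequence*, with data $(u_n,\lambda_n)$, if $\sum_n\lambda_n(1+\|u_n\|)=\infty$ and there are continuous functions $V_n\colon C\to\mathbb R$ and an index $n_0\ge1$ such that

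$$V_n(y)-\|y_n-y\|^2\to0\quad\text{uniformly on bounded subsets of } C, \tag{2.2}$$

$$V_n(y)\le V_{n-1}(y)+2\lambda_n\ell_n(y),\quad\forall\,y\in C,\ \forall\,n\ge n_0. \tag{2.3}$$

## 3. Main results

We begin with the ergodic theorem and then apply it to the algorithms (1.3) and (1.2).

**Theorem 3.1.** *Let $F$ be quasi-monotone and upper demicontinuous on $C$, and let $(y_n)$ be a bounded Fejér-type sequence with asymptotic center $c$.*

(i) *The point $c$ belongs to $\Omega$. In particular, the centers of the smallest balls containing $\{y_k:k\ge n\}$ converge strongly to a solution.*

(ii) *Suppose that $F$ is pseudo-monotone on $C$. Let $\theta^N$ minimize*

$$\Phi_N(\theta)=\sum_{k=0}^N\frac{\theta_k}{k+1}+\max_{0\le j\le N}\frac{\big(\sum_{k=0}^N\theta_k\langle u_j,y_k-y_j\rangle\big)_+}{1+\|u_j\|} \tag{3.1}$$

*over all probability vectors $(\theta_0,\dots,\theta_N)$. Then $\bar y_N:=\sum_{k=0}^N\theta^N_ky_k\rightharpoonup c$.*

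Minimizing (3.1) is a linear program, and it requires no further evaluation of $F$ or $P_C$. Choosing weights after the run is in the spirit of the accuracy certificates of Nemirovski, Onn and Rothblum [14]. The half-spaces $\{\ell_j\le0\}$ are the usual cuts, as in [20].

*The idea of the proof.* If $y_k$ is the iterate farthest from a point $p$, then step $k$ did not move towards $p$. By (2.3), this means roughly that $\ell_k(p)\ge0$. If that inequality were exact and strict, quasi-monotonicity would give $\langle F(p),y_k-p\rangle\le0$. We choose $p$ near the center, between a feasible point $z$ and a convex combination of the iterates farthest from $p$. Then $\langle F(p),z-p\rangle\ge0$ would follow.

The difficulty is that a sign condition tolerates no error, however small. We restore the sign by moving to auxiliary points $v_k$. A second use of quasi-monotonicity then carries the information from these different points back to the single point $p$. The following lemma does this without any continuity of $F$.

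**Lemma 3.2.** *Let $K$ be a convex set of diameter at most $D>0$, let $F$ be quasi-monotone on $K$, and let $0<\varepsilon<1$. For $m\le k\le N$, let $y_k\in C\cap K$, $u_k\in F(y_k)$, $\lambda_k>0$ and $\gamma_k\in\mathbb R$. Let $a_k,b_k\in K$ satisfy*

$$\tfrac12(a_k+b_k)\in C,\qquad \ell_k(a_k)\ge0 .$$

*Suppose that there are continuous functions $W_k\colon C\cap K\to\mathbb R$ such that, for all $y\in C\cap K$,*

(a) $\big|W_k(y)-\|y_k-y\|^2-\gamma_k\big|\le\varepsilon^2D^2$ *for $m\le k\le N$;*

(b) $W_k(y)\le W_{k-1}(y)+\lambda_k\big(2\ell_k(y)+\varepsilon^3\ell_k(a_k)\big)$ *for $m<k\le N$;*

(c) $\gamma_N-\gamma_m\ge4D^2$.

*Let $\widehat c$ be the weighted center of the points $y_k$ with weights $\gamma_k$. Then for every $z\in C\cap K$ there are $v,z'\in K$ such that*

$$\|v-\widehat c\|\le6\varepsilon D,\qquad\|z'-z\|\le\varepsilon D,\qquad\langle u,z'-v\rangle\ge0,\quad\forall\,u\in F(v). \tag{3.2}$$

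*Proof.* Subtract $\frac{k-m}{4(N-m)}\varepsilon^2D^2$ from $W_k$. Then (b) becomes strict, and (a) holds with right-hand side $\frac54\varepsilon^2D^2$.

*Step 1: choice of $p$.* For a probability vector $\theta=(\theta_m,\dots,\theta_N)$, put

$$q=\sum_k\theta_ky_k,\qquad a=\sum_k\theta_ka_k,\qquad b=\sum_k\theta_kb_k,$$

and

$$p=\frac{q+2\varepsilon z+\varepsilon^2(a+b)}{1+2\varepsilon+2\varepsilon^2},\qquad\widetilde p=\frac{p+\varepsilon^2z}{1+\varepsilon^2}. \tag{3.3}$$

Both $p$ and $\widetilde p$ belong to $C\cap K$ and depend continuously on $\theta$. Also,

$$\|p-q\|\le2\varepsilon D,\qquad\|\widetilde p-p\|\le\tfrac12\varepsilon D .$$

By Theorem 2.3, we can fix $\theta$ so that

$$W_k(\widetilde p)=\max_jW_j(\widetilde p)\quad\text{for all } k\in S:=\{k:\theta_k>0\}. \tag{3.4}$$

Conditions (a) and (c) give

$$W_N(\widetilde p)-W_m(\widetilde p)\ge4D^2-D^2-\tfrac52\varepsilon^2D^2>0,$$

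so $m\notin S$.

*Step 2: $p$ is close to $\widehat c$.* Put

$$f(y)=\max_k(\|y_k-y\|^2+\gamma_k),\qquad Q(y)=\sum_k\theta_k(\|y_k-y\|^2+\gamma_k).$$

Then $Q(y)=Q(q)+\|y-q\|^2$. By (a) and (3.4),

$$Q(\widehat c)\le f(\widehat c)\le f(\widetilde p)\le Q(\widetilde p)+\tfrac52\varepsilon^2D^2 .$$

Hence $\|\widehat c-q\|^2\le\|\widetilde p-q\|^2+\frac52\varepsilon^2D^2\le9\varepsilon^2D^2$, and therefore

$$\|p-\widehat c\|\le5\varepsilon D. \tag{3.5}$$

*Step 3: first use of quasi-monotonicity.* For $k\in S$, define

$$v_k=\frac{p+\varepsilon y_k+\varepsilon^2z+\varepsilon^3a_k}{\sigma},\qquad z_k=\frac{z+\varepsilon a_k}{1+\varepsilon},\qquad\sigma=1+\varepsilon+\varepsilon^2+\varepsilon^3 .$$

These points lie in $K$ and satisfy $\|v_k-p\|\le\varepsilon D$ and $\|z_k-z\|\le\varepsilon D$.

Since $W_k(\widetilde p)\ge W_{k-1}(\widetilde p)$, the strict form of (b) yields $\ell_k(\widetilde p)>-\frac12\varepsilon^3\ell_k(a_k)$. The function $\ell_k$ is affine and vanishes at $y_k$, so

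$$\sigma\ell_k(v_k)=(1+\varepsilon^2)\ell_k(\widetilde p)+\varepsilon^3\ell_k(a_k)>\frac{1-\varepsilon^2}{2}\,\varepsilon^3\ell_k(a_k)\ge0 .$$

Thus $\langle u_k,v_k-y_k\rangle>0$, and quasi-monotonicity gives

$$\langle u,v_k-y_k\rangle\ge0,\quad\forall\,u\in F(v_k). \tag{3.6}$$

*Step 4: second use of quasi-monotonicity.* By (3.5), each pair $(v_k,z_k)$ satisfies the two distance bounds in (3.2). If one of these pairs also satisfies the last condition in (3.2), we are done.

Otherwise, for each $k\in S$ there is $\widetilde u_k\in F(v_k)$ with $\langle\widetilde u_k,v_k-z_k\rangle>0$. The definition of $v_k$ gives

$$p-v_k=\varepsilon(v_k-y_k)+\varepsilon^2(1+\varepsilon)(v_k-z_k).$$

Together with (3.6), this shows that $\langle\widetilde u_k,p-v_k\rangle>0$.

Let $g\in F(p)$ be arbitrary. Quasi-monotonicity gives $\langle g,v_k-p\rangle\le0$, that is,

$$\langle g,(y_k-p)+\varepsilon(z-p)+\varepsilon^2(a_k-p)\rangle\le0,\quad\forall\,k\in S .$$

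All these inequalities involve the same vector $g$, so we can average them with the weights $\theta_k$:

$$\langle g,(q-p)+\varepsilon(z-p)+\varepsilon^2(a-p)\rangle\le0 .$$

By (3.3), the second argument equals $-\varepsilon(z-p)-\varepsilon^2(b-p)$. Hence $\langle g,z'-p\rangle\ge0$ for $z'=(z+\varepsilon b)/(1+\varepsilon)$. The point $z'$ does not depend on $g$, so the pair $(p,z')$ satisfies (3.2). □

*Proof of Theorem 3.1.* (i) By Lemma 2.6, $c\in C$ and $c_n\to c$. Suppose that $c\notin\Omega$, and take $z,\delta,M$ from Lemma 2.5. Let $K\subseteq C$ be the convex hull of $z$ and all the $y_n$, and let $D>0$ bound its diameter.

For each $k$, choose $a_k\in\{y_0,\dots,y_k\}$ with

$$\ell_k(a_k)=\max_{j\le k}\ell_k(y_j)\ge0,$$

and put $t_n=\sum_{k\le n}\lambda_k\ell_k(a_k)$. The sequence $(t_n)$ is nondecreasing.

*Case 1: $(t_n)$ is bounded.* For $n>m\ge n_0$, summing (2.3) at $y=y_m$ gives

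$$V_n(y_m)\le V_m(y_m)+2(t_n-t_m).$$

By (2.2), the sequence $(y_n)$ is Cauchy, and its limit must be $c$. For large $n$ we then have $\|u_n\|\le M$ and $\ell_n(z)\le-\delta$. The first bound implies $\sum_n\lambda_n=\infty$. The second bound and (2.3) now give $V_n(z)\to-\infty$, which contradicts (2.2).

*Case 2: $t_n\to\infty$.* Fix $\varepsilon\in(0,1)$ with $8\varepsilon D\le\delta$. Choose $m\ge n_0$ so large that, for all $k\ge m$,

$$\sup_{y\in K}\big|V_k(y)-\|y_k-y\|^2\big|\le\varepsilon^2D^2,\qquad\|y_k-c\|^2\le r(c)+\varepsilon^2D^2. \tag{3.7}$$

Next choose $m'>m$ with $\varepsilon^3(t_{m'}-t_m)\ge4D^2$, and put

$$\gamma_k=-\varepsilon^3(t_{m'}-t_k)_+,\qquad W_k=V_k+\gamma_k,\qquad b_k=a_k .$$

Since $\gamma_k-\gamma_{k-1}\le\varepsilon^3\lambda_k\ell_k(a_k)$, the hypotheses of Lemma 3.2 hold for every $N\ge m'$.

It remains to choose $N$ so that the weighted center is close to $c$. The numbers

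$$R_N=\min_{y\in\mathscr H}\max_{m'\le k\le N}\|y_k-y\|^2$$

increase to a finite limit $R$. The sets $\{y:\max_{m'\le k\le N}\|y_k-y\|^2\le R\}$ are nonempty, weakly compact and nested. A common point $y$ satisfies $r(y)\le R$, so $R\ge r(c)$. Fix $N$ with $R_N\ge r(c)-\varepsilon^2D^2$.

Let $\widehat c$ minimize $f=\max_{m\le k\le N}(\|y_k-\cdot\|^2+\gamma_k)$. We have $\gamma_k\le0$ for all $k$, and $\gamma_k=0$ for $k\ge m'$. Hence (2.1) and (3.7) give

$$\|c-\widehat c\|^2\le f(c)-f(\widehat c)\le r(c)+\varepsilon^2D^2-R_N\le2\varepsilon^2D^2 .$$

Lemma 3.2 now provides $v,z'\in C$ with $\|v-c\|\le8\varepsilon D\le\delta$ and $\|z'-z\|\le\delta$, such that $\langle u,z'-v\rangle\ge0$ for all $u\in F(v)$. This contradicts Lemma 2.5. Thus $c\in\Omega$.

(ii) By (i) and pseudo-monotonicity, $\ell_j(c)\le0$ for every $j$. The second term of (3.1) is therefore at most $\|\sum_k\theta_ky_k-c\|$. Since $c$ lies in the closed convex hull of every tail of $(y_n)$, it follows that $\Phi_N(\theta^N)\to0$.

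We finish with the Opial-type argument used for ergodic means in [15]. Let $\widehat y\in C$ be a weak sequential cluster point of the bounded sequence $(\bar y_N)$. Because the second term of (3.1) tends to zero, $\ell_j(\widehat y)\le0$ for all $j$. By (2.3), $V_n(\widehat y)$ is eventually nonincreasing. Hence, by (2.2), $\|y_n-\widehat y\|^2$ converges to $r(\widehat y)$.

Because the first term of (3.1) tends to zero, $\theta_k^N\to0$ for each fixed $k$. So $\widehat y$ lies in the closed convex hull of every tail, which implies $\limsup_n\langle y_n-\widehat y,\widehat y-c\rangle\ge0$. Consequently,

$$r(c)=r(\widehat y)+\|\widehat y-c\|^2+2\limsup_{n\to\infty}\langle y_n-\widehat y,\widehat y-c\rangle\ge r(c)+\|\widehat y-c\|^2 .$$

Thus $\widehat y=c$, and $\bar y_N\rightharpoonup c$. □

We now turn to Tseng's algorithm with extrapolation from the past.

**Theorem 3.3.** *Let $F\colon\mathscr H\to\mathscr H$ be $L$-Lipschitz continuous and quasi-monotone on $C$. Let $(y_n)$ be generated by (1.3) from $x_0,y_{-1}\in\mathscr H$, with positive stepsizes satisfying $\sum_n\lambda_n=\infty$ and $\limsup_n\lambda_n<1/(2L)$. Assume one of the following:*

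(a) *a Minty solution exists;*

(b) *$C$ is bounded and $\lambda_n\to0$.*

*Then $(y_n)$ is bounded and its asymptotic center belongs to $\Omega$. If $F$ is pseudo-monotone on $C$ and $\Omega\neq\emptyset$, then* (a) *holds, and the averages $\bar y_N$ formed with $u_n=F(y_n)$ converge weakly to this solution.*

*Proof.* We follow the estimate in [18, Theorem 3.1], keeping the comparison point $y\in C$ arbitrary. The projection inequality and (1.3) give

$$\langle x_{n+1}-x_n,y_n-y\rangle\le\lambda_n\ell_n(y).$$

Put $s_n=\|x_{n+1}-y_n\|$. Expanding the squares around $y_n$, we obtain

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\lambda_n\ell_n(y)+s_n^2-\|x_n-y_n\|^2. \tag{3.8}$$

There is $\kappa<1/2$ such that, for all large $n$,

$$s_n=\lambda_n\|F(y_n)-F(y_{n-1})\|\le\kappa\|y_n-y_{n-1}\|. \tag{3.9}$$

Hence $s_n^2\le2\kappa^2(\|x_n-y_n\|^2+s_{n-1}^2)$. With $V_n(y)=\|x_{n+1}-y\|^2+s_n^2$, inequality (3.8) yields

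$$V_n(y)\le V_{n-1}(y)+2\lambda_n\ell_n(y)-(1-4\kappa^2)\big(\|x_n-y_n\|^2+s_{n-1}^2\big). \tag{3.10}$$

This proves (2.3).

Under (a), take a Minty solution for $y$ in (3.10). It follows that $(x_n)$ is bounded and $\sum_ns_n^2<\infty$. Under (b), we have $s_n\le\lambda_nL\operatorname{diam}C\to0$. In both cases $(y_n)$ is bounded and $s_n\to0$, so (2.2) holds. Theorem 3.1 applies. □

**Remark 3.4** (Adaptive stepsizes and the original FBF algorithm). Suppose that $F$ is as in Theorem 3.3 and that (a) holds.

(i) The conclusions remain true for the adaptive rule of [18, Remark 3.3],

$$\lambda_{n+1}=\min\left\{\lambda_n,\frac{\mu\|y_n-y_{n-1}\|}{\|F(y_n)-F(y_{n-1})\|}\right\},\qquad\lambda_0>0,\quad0<\mu<\tfrac12,$$

where the fraction is read as $+\infty$ if its denominator vanishes. Indeed, $(\lambda_n)$ decreases to a limit that is at least $\min\{\lambda_0,\mu/L\}$, and $s_n\le\mu(\lambda_n/\lambda_{n+1})\|y_n-y_{n-1}\|$. So (3.9) holds for large $n$.

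(ii) They also remain true for FBF, in which $F(x_n)$ replaces $F(y_{n-1})$, if $\sum_n\lambda_n=\infty$ and $\limsup_n\lambda_n<1/L$. Here (3.8) holds with $s_n\le\lambda_nL\|x_n-y_n\|$. Evaluating it at a Minty solution gives boundedness and $s_n\to0$, and one takes $V_n(y)=\|x_{n+1}-y\|^2$.

With diminishing stepsizes, the correction step and Lipschitz continuity can both be dropped.

**Theorem 3.5.** *Let $F$ be quasi-monotone and upper demicontinuous on $C$. Let $\alpha_n>0$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$, and let $y_0\in C$.*

(i) *Let $(y_n)$ be generated by (1.2) with $\lambda_n=\alpha_n/\max\{1,\|u_n\|\}$. If $(y_n)$ is bounded, Theorem 3.1 applies to it. The sequence is bounded if $C$ is bounded or a Minty solution exists. For pseudo-monotone $F$, it is bounded if and only if $\Omega\ne\emptyset$.*

(ii) *Let $\mathscr H$ be separable, let $C$ be bounded, and let $(\mathcal F_n)$ be a filtration. Let $y_{n+1}=P_C(y_n-\alpha_ng_n)$, where $g_n$ is $\mathcal F_{n+1}$-measurable and*

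$$u_n:=\mathbb E[g_n\mid\mathcal F_n]\in F(y_n)\ \text{ almost surely},\qquad\sup_n\mathbb E\|g_n\|^2<\infty .$$

*Then, almost surely, the asymptotic center of $(y_n)$ belongs to $\Omega$.*

*Proof.* In (ii), put $\lambda_n=\alpha_n$ and $\xi_n=g_n-u_n$. In both cases, nonexpansiveness of $P_C$ gives

$$\|y_{n+1}-y\|^2\le\|y_n-y\|^2+2\lambda_n\ell_n(y)+e_n(y),\quad\forall\,y\in C. \tag{3.11}$$

Here $e_n(y)=\alpha_n^2$ in (i), while in (ii)

$$e_n(y)=\alpha_n^2\|g_n\|^2+2\alpha_n\langle\xi_n,y-y_n\rangle .$$

In (ii), the series $\sum_n\alpha_n^2\|g_n\|^2$ has finite expectation. The partial sums of $\sum_n\alpha_n\xi_n$ and $\sum_n\alpha_n\langle\xi_n,y_n\rangle$ are $L^2$-bounded martingales. Hence all three series converge almost surely, and we work on that event.

In both cases, $\sum_ne_n$ converges uniformly on bounded sets, $\|y_{n+1}-y_n\|\to0$, and $\lambda_n(1+\|u_n\|)\ge\alpha_n$. If $(y_n)$ is bounded, it is therefore a Fejér-type sequence with

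$$V_n(y)=\|y_{n+1}-y\|^2+\sum_{k>n}e_k(y).$$

In (i), evaluating (3.11) at a Minty solution proves boundedness. Conversely, boundedness implies $\Omega\ne\emptyset$ by Theorem 3.1. □

Part (ii) uses one sample per iteration. For comparison, the stochastic extragradient method of [11] obtains convergence of the iterates themselves for Lipschitz pseudo-monotone operators, using growing sample sizes.

**Remark 3.6** (Equilibrium problems). Let $f\colon C\times\mathscr H\to\mathbb R$ be continuous and convex in its second variable, with $f(x,x)=0$. Suppose that $f(x,y)>0$ implies $f(y,x)\le0$ for $x,y\in C$, and put $F(x)=\partial f(x,\cdot)(x)$.

The subgradient inequality shows that $F$ is quasi-monotone on $C$. Its support function $\inf_{t>0}f(x,x+te)/t$ is upper semicontinuous in $x$, so $F$ is upper demicontinuous. Every $c\in\Omega$ satisfies $f(c,y)\ge0$ for all $y\in C$. Thus, whenever its iterates are bounded, the subgradient method of Theorem 3.5(i) yields an equilibrium. The paramonotonicity used in [16] for convergence of the iterates is not needed.

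Asymptotic centers depend on infinitely many iterates. Lemma 3.2 also gives a guarantee after finitely many steps. For discontinuous operators, accuracy is measured through nearby operator values, as in Goldstein's notion of stationarity [9].

**Theorem 3.7.** *Let $\operatorname{diam}C\le D$ and $0<\rho\le D$. Let $F$ be any quasi-monotone operator on $K=\{x:\operatorname{dist}(x,C)\le\rho\}$. For an integer $N>(12D/\rho)^2$, put*

$$h=\frac{6D}{\sqrt N},\qquad\varepsilon=\Big(\frac{12D}{\rho}\Big)^{1/3}N^{-1/6}.$$

*Run (1.2) from $y_0\in C$ with $\lambda_k=h/\|u_k\|$ for $k=0,\dots,N$. Either some $u_k$ vanishes, in which case $y_k\in\Omega$, or the point*

$$\widehat c=\operatorname*{argmin}_{y\in\mathscr H}\ \max_{0\le k\le N}\big(\|y_k-y\|^2+kh^2\big)\in C$$

*has the following property. For every $z\in C$ there are $v,z'\in K$ with*

$$\|v-\widehat c\|\le18\varepsilon D,\qquad\|z'-z\|\le3\varepsilon D,\qquad\langle u,z'-v\rangle\ge0,\quad\forall\,u\in F(v).$$

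*In the latter case, if $F$ is single-valued, $L$-Lipschitz and bounded in norm by $M$ on $K$, then*

$$\sup_{z\in C}\langle F(\widehat c),\widehat c-z\rangle\le(18LD+21M)D\varepsilon .$$

*Proof.* The set $K$ has diameter at most $3D$, and $\varepsilon<1$. Put

$$a_k=y_k+\rho\frac{u_k}{\|u_k\|},\quad b_k=y_k-\rho\frac{u_k}{\|u_k\|},\quad\gamma_k=kh^2,\quad W_k(y)=\|y_{k+1}-y\|^2+kh^2 .$$

We check the hypotheses of Lemma 3.2 with $m=0$ and with $3D$ in place of $D$. For $y\in C$,

$$\big|\|y_{k+1}-y\|^2-\|y_k-y\|^2\big|\le2Dh=\varepsilon^3\rho D\le\varepsilon^2(3D)^2,$$

which is (a). Nonexpansiveness of $P_C$ gives $W_k(y)\le W_{k-1}(y)+2\lambda_k\ell_k(y)+2h^2$. Since $2h^2=\varepsilon^3h\rho=\varepsilon^3\lambda_k\ell_k(a_k)$, this is (b). Finally, $\gamma_N-\gamma_0=4(3D)^2$, which is (c). The first assertion follows.

For the second assertion, write

$$\langle F(\widehat c),\widehat c-z\rangle=\langle F(\widehat c)-F(v),\widehat c-z\rangle+\langle F(v),(\widehat c-v)+(z'-z)\rangle+\langle F(v),v-z'\rangle .$$

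The three terms are at most $18L\varepsilon D^2$, $21M\varepsilon D$ and $0$, respectively. □

## 4. Examples

The following examples are analytic. The first shows that, under the assumptions of Theorem 3.3, both the iterates and their arithmetic means can fail.

**Example 4.1.** Let $C=\mathscr H=\mathbb C\oplus L^2([0,1];\mathbb C)$, regarded as a real Hilbert space, and define

$$A(\zeta,f)=\big(i\zeta,\ s\mapsto isf(s)\big),\qquad w=(1,\mathbf 1).$$

The operator $A$ is skew-adjoint and injective, with $\|A\|=1$. Each $\exp(-\tau A)$ is an isometry.

We first construct the sequence and then the operator. Let $J$ be a large integer, put $h_n=1/(J+n+1)$ for $n\ge0$, and put $h_{-1}=h_0$. Define

$$y_{-1}=y_0=w,\qquad y_{n+1}=y_n-2h_nAy_n+h_{n-1}Ay_{n-1}. \tag{4.1}$$

All constants in $O(\cdot)$ below are absolute.

As long as the iterates have norm at most $2$, formula (4.1) gives $y_n-y_{n-1}=O(h_n)$, and hence

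$$y_{n+1}=\exp(-h_nA)y_n+O(h_n^2).$$

Since $\|w\|=\sqrt2$ and $\sum_{n\ge0}h_n^2\le1/J$, induction shows that $\|y_n\|\le2$ for all $n$ when $J$ is large.

Put $\tau_n=\sum_{0\le k<n}h_k$. For $0\le m<n$ and $\tau=\tau_n-\tau_m$, we obtain

$$y_n=\exp(-\tau A)y_m+O\Big(\frac{\min\{1,\tau\}}J\Big),\qquad0\le h_m-h_n\le\frac{\min\{1,\tau\}}J. \tag{4.2}$$

In particular, $y_m=\exp(-\tau_mA)w+O(1/J)$. We also have $\|\exp(-\tau A)-I\|\le2\min\{1,\tau\}$ and

$$\|\exp(-\tau A)w-w\|^2\ge2\Big(1-\frac{\sin\tau}{\tau}\Big)\ge\frac14\min\{1,\tau\}^2 .$$

For large $J$, these estimates give

$$\|y_n-y_m\|\ge\tfrac14\min\{1,\tau_n-\tau_m\}. \tag{4.3}$$

Let $B$ be the closed ball of radius $2$ about the origin, and define

$$g(x)=\min\Big\{\frac1J,\ \inf_{n\ge0}\Big(h_n+\frac4J\|x-y_n\|\Big)\Big\},\qquad F(x)=g(x)AP_Bx .$$

By (4.2) and (4.3), $g(y_n)=h_n$. Since $\tau_n\to\infty$, (4.3) shows that $(y_n)$ has no strongly convergent subsequence. Hence $g>0$ everywhere.

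Thus $F(x)$ is a positive multiple of $Ax$, so $F$ is pseudo-monotone on $\mathscr H$ and $\Omega=\{0\}$. Moreover, $F$ is Lipschitz with constant $L=9/J$. For $J>18$, the stepsize $\lambda_n=1$ is smaller than $1/(2L)$, and (1.3) with $x_0=w+F(w)$ generates exactly (4.1).

The first coordinate of $y_n$ is $e^{-i\tau_n}+O(1/J)$. Since $\tau_n-\log n$ converges,

$$\Big|\frac1N\sum_{n<N}e^{-i\tau_n}\Big|\to\Big|\int_0^1s^{-i}\,ds\Big|=\frac1{\sqrt2}.$$

For large $J$, every weak cluster point of the iterates or of their arithmetic means therefore has a first coordinate of modulus at least $1/2$. None of them is a solution. Nevertheless, Theorem 3.3 shows that the asymptotic center is $0$ and that $\bar y_N\rightharpoonup0$.

**Example 4.2.** Bruck's averages can fail in the plane. Let $C$ be the closed unit disc in $\mathbb C$, and let

$$F(x)=(2+\operatorname{Re}x)\,ix .$$

This operator is pseudo-monotone on $C$, and $\Omega=\{0\}$. Run the algorithm of Theorem 3.5(i) from $y_0=1/4$ with $\sum_n\alpha_n^2\le1/18$. Put $\xi_n=\operatorname{Re}y_n$ and $g_n=2+\xi_n\in[1,3]$. By induction,

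$$\lambda_n=\alpha_n,\qquad y_{n+1}=(1-i\alpha_ng_n)y_n,\qquad\tfrac14\le|y_n|\le\tfrac14e^{1/4}<\tfrac13 .$$

Telescoping $y_{n+1}-y_n$ and $y_{n+1}^2-y_n^2$ shows that $\sum\alpha_ng_ny_n$ and $\sum\alpha_ng_ny_n^2$ have bounded partial sums. Using $2\xi_n^2=|y_n|^2+\operatorname{Re}(y_n^2)$, we obtain

$$2\sum_{n\le N}\alpha_n\xi_n=-\sum_{n\le N}\alpha_n\xi_n^2+O(1),\qquad6\sum_{n\le N}\alpha_n\xi_n^2\ge\frac1{16}\sum_{n\le N}\alpha_n-O(1).$$

So every cluster point of the stepsize-weighted averages has real part at most $-1/192$. In contrast, $\bar y_N\to0$ by Theorem 3.5.

**Example 4.3.** Quasi-monotonicity in Theorem 3.1 cannot be replaced by the existence of a Minty solution. Let $C=\mathscr H=\mathbb C\times\mathbb R$ and $S=\{(\zeta,1):\frac14\le|\zeta|\le\frac13\}$. For $x=(\zeta,t)$, put

$$F(x)=(i\zeta,0)+\operatorname{dist}(x,S)\,x .$$

Then $F$ is continuous and $\langle F(x),x\rangle=\operatorname{dist}(x,S)\|x\|^2\ge0$. Hence $0$ is a Minty solution. Since $F$ does not vanish on $S$, we have $\Omega=\{0\}$.

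Start the algorithm of Theorem 3.5(i) at $(1/4,1)$, with $\alpha_n$ as in Example 4.2. The iterates remain in $S$ and satisfy $\zeta_{n+1}=(1-i\alpha_n)\zeta_n$. They form a bounded Fejér-type sequence, because the verification of this property in Theorem 3.5 did not use quasi-monotonicity.

The moduli $|\zeta_n|$ converge, while the angular increments $\arctan\alpha_n$ tend to zero and have infinite sum. The cluster points therefore fill a circle centered at $(0,1)$. This point is the asymptotic center, and it is not a solution.
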